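# Retrieving Arbitrary Cycles in Hopfield-type Networks with Pseudoinverse Learning Rule: Stability and Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central pattern generator has to sustain its rhythm and return to it after a disturbance. The pseudoinverse learning rule writes the transitions of an admissible binary cycle exactly into a connectivity matrix, but the continuous-time network need not have an attractor that performs them. We show that hidden neurons always close this gap, at a cost that is optimal up to a constant factor. Let $\Sigma$ be any binary cycle on $N$ neurons whose discrete Fourier transform has $s$ nonzero columns. We extend it to a cycle on $n=O(N+s)$ neurons whose pseudoinverse network has an exponentially stable limit cycle, along which the original neurons run through $\Sigma$. No admissible extension has fewer than $\max(N,s)$ neurons. In particular, $O(N)$ neurons suffice for every admissible cycle, however long. The result holds without delay, with any fixed delay, and for any number of cycles stored at once. A gain of order $\ln n$ suffices, and the parameter range does not depend on the stored patterns. The proof rests on a retrieval criterion that involves only the connections among neurons that switch simultaneously.

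## 1. Introduction

Hopfield-type networks store static memories as attracting equilibria (Hopfield, 1984). For rhythmic activity, such as that of the central pattern generators (CPGs) behind walking and breathing, the corresponding object is an attracting limit cycle. A learning rule for rhythms should therefore turn a prescribed cycle of binary patterns into such an attractor.

The pseudoinverse rule of Personnaz et al. (1986) does this job in discrete time whenever the linear transition conditions can be solved. Gencic et al. (1990) carried the rule over to continuous time. Zhang, Dangelmayr and Oprea (2013a) called the solvable cycles *admissible*, characterized them by their discrete Fourier transforms, and described the topology of the resulting networks.

Admissibility does not guarantee retrieval. In continuous time there is no clock, and neurons that should switch together can drift apart. Zhang et al. (2013a, Section 6) point out that the clusters of a separable cycle cannot be expected to synchronize without an additional mechanism. In a sequel (Zhang et al., 2013b) they show that, at large gain and delay, admissible cycles can be followed for any prescribed finite number of steps. Their computations show that some cycles are attractors, while others are unstable orbits or long transients. This leaves open which rhythms the rule can produce permanently and stably, and with how many neurons.

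Related results concern other equations or specially designed weights. Chossat and Krupa (2016) find heteroclinic cycles for certain simple cycles in a modified version of the model. Šíma and Orponen (2003) simulate convergent discrete networks in continuous time with linear overhead, using a designed clock circuit. Ashwin and Postlethwaite (2021) realize transition graphs with one neuron per state, and numerically observe periodic orbits beyond saddle-node bifurcations. Betteti et al. (2026) obtain sequential retrieval of orthogonal patterns by adding slow variables. Kumar et al. (2026) construct superpolynomially many long, noise-tolerant cycles under synchronous discrete updates.

In this paper we keep both the equations and the learning rule, and we allow hidden neurons. We prove that then **every** cycle can be retrieved as an exponentially stable limit cycle. The least number of neurons in an admissible extension that does so is of order $N+s$, where $s$ is the number of nonzero Fourier columns. Thus the quantity that decides admissibility also measures the cost of stable retrieval. We also give a criterion under which no hidden neurons are needed. As a consequence of the main theorem, a network of $n$ neurons can hold $2^{cn}$ stable limit cycles, each of length $\exp(c\sqrt{n\ln n})$.

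Several ideas come from elsewhere. The birth of a stable orbit from a saddle-node is classical (Kuznetsov, 2004, Chapter 7), and Zhang et al. (2013b) observed it numerically in this model. Our hidden neurons use the dual-rail code of asynchronous circuits (Sparsø and Furber, 2001) and the principle of a Johnson counter. To bound the connectivity we use an optimal design (Kiefer and Wolfowitz, 1960) and repeated halving by the theorem of Marcus et al. (2015), as in Nitzan et al. (2016) and Friedland and Youssef (2019).

Section 2 introduces the model and states the main theorem. Section 3 proves the retrieval criterion. Section 4 constructs extensions that satisfy it. Section 5 completes the proof and treats storage capacity, and Section 6 discusses the results.

## 2. Pseudoinverse Learning Rule and Retrieval of Cycles

### 2.1. Hopfield-type Networks

A *family of cycles* consists of an $N\times p$ matrix $\Sigma$ with entries $\pm1$ and a $p\times p$ permutation matrix $\mathbf P$. The columns $\xi^\mu$ of $\Sigma$ are the *patterns*, and the columns of $\Sigma\mathbf P$ are their successors. We write $\mu+1$ and $\mu-1$ for the successor and predecessor of the index $\mu$. A single cycle is the case where $\mathbf P$ is the cyclic shift. Repeated rows and columns are allowed.

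The family is *admissible* if $\mathbf J\Sigma=\Sigma\mathbf P$ has a solution. The pseudoinverse rule then sets
$$\mathbf J^0=\Sigma\Sigma^+,\qquad \mathbf J=\Sigma\mathbf P\Sigma^+ .$$
Here $\mathbf J^0$ is the orthogonal projection onto the column space. If a linear map $\mathcal T$ on the column space sends every pattern to its successor, then the family is admissible and $\mathbf J=\mathcal T\mathbf J^0$. Norms are Euclidean norms and the associated operator norms.

The network with delay $\tau\ge0$ is
$$\dot w(t)=-w(t)+a\,\mathbf J^0\tanh w(t)+b\,\mathbf J\tanh w(t-\tau). \tag{1}$$
This is the model of Zhang et al. (2013a), with $w=\lambda\mathbf u$, gain $\beta=a+b$ and $C_0=a/\beta$. The firing rates are $\tanh w_i$. We work in the parameter range
$$b=\sqrt{a(a-1)}-z_*+\varepsilon,\qquad z_*=\operatorname{arccosh}\sqrt a,\qquad a^{-4}\le\varepsilon\le a^{-2}. \tag{2}$$
The value $\varepsilon=0$ is the saddle-node threshold of the scalar equation $\dot z=-z+a\tanh z+b$.

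**Definition 1.** The network *retrieves* a cycle of the family, with dwell time $T$ and accuracy $\omega$, if it has a periodic solution $w$ with the following properties.

(a) There are successive switching times $t_\mu$ with $|t_\mu-t_{\mu-1}-T|\le\omega$ such that $\operatorname{sgn}w(t)=\xi^\mu$ on $(t_{\mu-1}+\omega,\,t_\mu-\omega)$. Only neurons with $\xi_i^\mu\ne\xi_i^{\mu+1}$ change sign near $t_\mu$. On $[t_{\mu-1}+2,\,t_\mu-2]$, every firing rate is within $3/\sqrt a$ of $\xi_i^\mu$.

(b) The solution is exponentially orbitally stable.

(c) For every pattern $\xi^\mu$ of the cycle, the solution with constant initial function $\beta\xi^\mu$ converges to this orbit.

**Remark 1.** A separable cycle with two oscillating clusters is not retrieved for any parameter values. Its matrices are block diagonal, so shifting one cluster in time turns a periodic solution into a continuum of periodic orbits. Hence some cycles, although admissible, require additional neurons.

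### 2.2. Extensions of Cycles

Let $\mathcal L$ be the set of vectors $\eta\mathbf P^k$, where $\eta$ is a row of $\Sigma$ and $k\ge0$. Put
$$\mathcal U=\operatorname{span}\mathcal L,\qquad s=\dim\mathcal U .$$
Always $s\le p$, and $s=\operatorname{rank}\Sigma\le N$ if $\Sigma$ is admissible. For a single cycle, $\mathbf P$ has simple eigenvalues with the Fourier vectors as eigenvectors. In that case $s$ is the number of nonzero columns of the discrete Fourier transform of $\Sigma$.

**Definition 2.** An *$L$-extension* of $\Sigma$ is obtained by repeating every pattern $L$ times in succession and then adding rows. The added rows are the *hidden neurons*.

The repetition only changes the time scale on which the original neurons traverse their cycles.

**Theorem 1.** *Let $\Sigma$ be any family of cycles on $N$ neurons.*

*(a) There is an admissible $384$-extension $\Xi$ with $n\le C_*(N+s)$ neurons and $\|\mathbf J\|\le3$, where $C_*$ is an absolute constant, that has the following property. For every $\tau\ge0$ there are $C,c>0$, depending only on $\tau$, such that if $a\ge C\ln(2n)$ and (2) holds, then the network (1) constructed from $\Xi$ retrieves every cycle of $\Xi$. The accuracy is $e^{-ca}$, and the dwell time $T\ge a/9$ depends only on $a,b,\tau$.*

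*(b) For every $L$, every admissible $L$-extension of $\Sigma$ has at least $\max(N,s)$ neurons.*

## 3. Synchronizing Cycles

### 3.1. A Retrieval Criterion

Consider an admissible family on $n$ neurons. Put $\delta^\mu=(\xi^{\mu+1}-\xi^\mu)/2$, so that
$$\mathbf J^0\delta^\mu=\delta^\mu,\qquad \mathbf J\delta^\mu=\delta^{\mu+1}.$$
The support $S_\mu$ of $\delta^\mu$ is the set of neurons that switch in step $\mu$. Let $\Pi_\mu$ be the coordinate projection onto $\mathbb R^{S_\mu}$. Let $R_\mu$ be the orthogonal projection onto $\{x\in\mathbb R^{S_\mu}:x\perp\delta^\mu\}$. This subspace describes misalignments among the switching neurons.

**Definition 3.** Let $K\ge1$. The family is *$K$-synchronizing* for the delay $\tau$ if $\|\mathbf J\|\le K$ and, for every $\mu$, we have $S_\mu\neq\emptyset$, $S_\mu\cap S_{\mu+1}=\emptyset$, and one of the following:

(A) $\|R_\mu\mathbf J^0R_\mu\|+\|R_\mu\mathbf JR_\mu\|\le1-1/K$;

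(B) $\tau=0$, and $\|\exp\big(tR_\mu(\mathbf J^0+\mathbf J-I)R_\mu\big)R_\mu\|\le Ke^{-t/K}$ for $t\ge0$.

The principal submatrix of $\mathbf J^0+\mathbf J$ on $S_\mu$ fixes $\delta^\mu$. So the inequality in (B) holds for some $K$ exactly when $1$ is an algebraically simple eigenvalue of this submatrix and its other eigenvalues have real part less than $1$.

**Theorem 2.** *For every $K$ and $\tau$ there are $C,c>0$ with the following property. If $a\ge C\ln(2n)$ and (2) holds, then the network constructed from a $K$-synchronizing family on $n$ neurons retrieves each of its cycles. The accuracy is $e^{-ca}$, and the dwell time $T\ge a/9$ depends only on $a,b,\tau$.*

In this section, constants depend only on $K$ and $\tau$, and $a$ is large. The symbol $\Lambda$ denotes a bound of the form $(na)^{O(1)}$ that may change from line to line. A quantity bounded by $\Lambda e^{-ca}$ is *negligible*, and $\approx$ means equality up to a negligible term. By (2), $0<a-b<z_*+1=O(\ln a)$. We put $\theta=b/a$.

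### 3.2. The Switching Profile

Let $z$ be the solution of
$$\dot z=f(z):=-z+a\tanh z+b,\qquad z(0)=\beta/4 .$$
Define
$$y=1+\tanh z,\qquad g=a\operatorname{sech}^2z,\qquad h(t)=b\int_0^\infty e^{-r}y(t-\tau-r)\,dr .$$
Then
$$\dot h=-h+b\,y(t-\tau),\qquad \ddot z=(g-1)\dot z. \tag{3}$$

**Lemma 1.** *The functions $z$ and $h$ are increasing, and there is a time $t_-\ge-3a^5$ with $z(t_-)=-\beta$. Moreover:*

*(a) $a^{-4}\le\dot z\le4a$ on $[t_-,2\tau]$, $\dot z(2\tau)\ge1$, and $\int_{t_-}^{2\tau}(g-1)_+\,dt\le\ln(4a^5)$.*

*(b) $z<0$, $y\le2/\sqrt a$ and $h\le2\sqrt a$ for $t\le-2$.*

*(c) $\beta-h(t)\ge ae^{-\tau}$ for $t\le2\tau$. There is a $T$ with $z(\tau-T)=h(\tau)-\beta$, and $t_-\le\tau-T\le-a/9$.*

*(d) On $[\tau,2\tau]$ we have $z(t)\approx\beta-\frac34\beta e^{-t}$, $z(t-T)\approx h(t)-\beta$, and $h(t-T)\approx0$.*

*Proof.* The function $f$ decreases up to $-z_*$ and increases on $[-z_*,z_*]$, with $f(-z_*)=\varepsilon$. On $[0,\beta/4]$ we have $f\ge b-\beta/4\ge0.4a$. Hence $f\ge\varepsilon$ on $(-\infty,\beta/4]$. This gives the monotonicity of $z$, the bound on $t_-$, the monotonicity of $h$, and $0<h\le by<2b$.

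For $z\ge\beta/4$ we have $f(z)\approx\beta-z$. This gives the first relation in (d), and $\dot z\approx\frac34\beta e^{-t}$ on $[0,2\tau]$. Also $f\le2\beta\le4a$ for $z\ge-\beta$. Since $g>1$ exactly when $|z|<z_*$, the integral in (a) equals $\ln(f(z_*)/f(-z_*))$ by (3). This proves (a).

We have $\sqrt a\le e^{z_*}\le2\sqrt a$. On $[-z_*/2,0]$, therefore, $f\ge ae^{-z_*}-z_*-1\ge\sqrt a/4$. The passage from $-z_*/2$ to $\beta/4$ thus takes time at most $o(1)+1.25<2$. So $z(-2)\le-z_*/2$ and $y(-2)\le2e^{-z_*}$, which proves (b).

For $|z+z_*|\le1$ we have $|f''|\le2e^2<16$. Hence $f\le9\varepsilon$ on $[-z_*,-z_*+\sqrt\varepsilon]$, and crossing this interval takes time at least $1/(9\sqrt\varepsilon)\ge a/9$.

The function $\psi(t)=z(t)+a-b-h(t+\tau)/\theta$ satisfies $\dot\psi=-\psi$ and $|\psi(t_-)|\le4a$. So $\psi(0)\approx0$, and $h(\tau)=\beta/4+O(\ln a)\le\beta/3$. Thus $h(\tau)-\beta\in[-\beta,-2\beta/3]$, which gives the claims about $T$. Since $2b-h(\tau)\ge a$ and $\dot h\le2b-h$, we get $2b-h\ge ae^{-\tau}$ for $t\le2\tau$. This proves (c).

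On $[\tau,2\tau]$, the function $\zeta=h-\beta$ satisfies $\zeta\le-ae^{-\tau}$, and $y(t-\tau)\approx2$. Hence $\dot\zeta\approx-\zeta+b-a\approx f(\zeta)$. Now $\zeta(\tau)=z(\tau-T)$, and $|f'|\le1$ on $(-\infty,-z_*]$. Gronwall's inequality gives $z(t-T)\approx\zeta(t)$. Finally, $h(t-T)\le b\,y(t-T)\approx0$. ∎

On $[\tau-T,2\tau]$ we approximate step $\mu$ by
$$\bar w^\mu(t)=\beta\xi^\mu+(z(t)+\beta)\,\delta^\mu+h(t)\,\delta^{\mu+1}-\tfrac34\beta e^{-(t+T)}\delta^{\mu-1}. \tag{4}$$
On $S_\mu$ we have $\xi^\mu=-\delta^\mu$ and $\delta^{\mu\pm1}=0$, so $\bar w^\mu=z\delta^\mu$ there. For $i\notin S_\mu$,
$$\xi_i^\mu\,\bar w_i^\mu\ge\beta-h-\tfrac34\beta e^{-(t+T)}\ge ca .$$
The last inequality follows from Lemma 1(b) for $t\le-2$, and from Lemma 1(c) for $t\ge-2$. Consequently
$$\tanh\bar w^\mu\approx\xi^\mu+y\,\delta^\mu,\qquad a\operatorname{diag}(\operatorname{sech}^2\bar w^\mu)\approx g\,\Pi_\mu. \tag{5}$$
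Differentiating (4) gives the exact identity
$$\dot{\bar w}^\mu+\bar w^\mu=a\mathbf J^0\big(\xi^\mu+y(t)\delta^\mu\big)+b\mathbf J\big(\xi^\mu+y(t-\tau)\delta^\mu\big).$$
So $\bar w^\mu$ solves (1) on $[2\tau-T,2\tau]$ up to a negligible error. By Lemma 1(d), consecutive approximations match:
$$\bar w^\mu(t)\approx\bar w^{\mu+1}(t-T)\qquad(\tau\le t\le2\tau). \tag{6}$$

### 3.3. The Linearized Equation

Fix $\mu$ and drop it from $\Pi_\mu$ and $R_\mu$. By (5), the linearization along $\bar w^\mu$ has, up to negligible coefficients, the homogeneous part of
$$\dot x(t)=-x(t)+g(t)\mathbf J^0\Pi x(t)+\theta g(t-\tau)\mathbf J\Pi x(t-\tau)+e(t). \tag{7}$$
By (3), $x_*=\dot z\,\delta^\mu+\dot h\,\delta^{\mu+1}$ solves (7) with $e=0$. We write $x_t$ for the segment of $x$ on $[t-\tau,t]$, with the supremum norm.

**Lemma 2.** *Let $t_-\le t_0\le2\tau-T$, and let $x$ solve (7) on $[t_0,2\tau]$. Then*
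$$\|x(t)\|\le\Lambda\Big(\|x_{t_0}\|+\sup_{[t_0,t]}\|e\|\Big).$$
*If $e=0$ and $\|x_{t_0}\|\le1$, then $x\approx\lambda x_*$ on $[\tau,2\tau]$ for a scalar $\lambda$ with $|\lambda|\le\Lambda$.*

*Proof.* Write $\Pi x=\alpha\hat\delta+u$, where $\hat\delta=\delta^\mu/\|\delta^\mu\|$ and $u=Rx$. The matrix $\mathbf J^0$ is symmetric and fixes $\delta^\mu$, and $\Pi\mathbf J\delta^\mu=0$. Therefore
$$\dot u=-u+gR\mathbf J^0u+\theta g(t-\tau)R\mathbf Ju(t-\tau)+Re,$$
$$\frac{d}{dt}\frac{\alpha}{\dot z}=\frac{1}{\dot z}\big\langle\hat\delta,\ \theta g(t-\tau)\mathbf Ju(t-\tau)+e\big\rangle. \tag{8}$$
We claim that
$$\|u(t)\|\le\Lambda\Big(e^{-c(t-t_0)}\|x_{t_0}\|+\sup_{[t_0,t]}\|e\|\Big). \tag{9}$$

Assume (A), and put $k_0=\|R\mathbf J^0R\|$ and $k_1=\|R\mathbf JR\|$. Choose $q=q(K,\tau)>0$ with $k_0+k_1e^{q\tau}\le1-q$, and set
$$\mathcal W(t)=\|u(t)\|+k_1\int_{t-\tau}^te^{q(r+\tau-t)}g(r)\|u(r)\|\,dr .$$
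Since $\theta\le1$, the upper right derivative of $\mathcal W$ is at most
$$\big(-1+(1-q)g\big)\|u\|-q\big(\mathcal W-\|u\|\big)+\|e\|\ \le\ \big((g-1)_+-q\big)\mathcal W+\|e\|.$$
Now Lemma 1(a) and $g\le a$ give (9).

Assume (B), and let $B=R(\mathbf J^0+\theta\mathbf J-I)R$ act on the range of $R$. Since $1-\theta=O(\ln a/a)$, Duhamel's formula gives $\|e^{tB}\|\le Ke^{-t/(2K)}$. The propagator for $u$ from time $r$ to time $t$ is
$$\frac{\dot z(t)}{\dot z(r)}\,e^{GB},\qquad G=\int_r^tg=t-r+\ln\frac{\dot z(t)}{\dot z(r)}\ge0 .$$
Lemma 1(a) again gives (9).

The time interval has length at most $\Lambda$, so (8) and (9) bound $\Pi x$ as asserted. Equation (7) expresses $\dot x+x$ through $\Pi x$ and $e$, and so bounds $x$.

Let $e=0$ and $\|x_{t_0}\|\le1$. On $[-T/2,2\tau]$, by (8) and (9), $u$ is negligible and $\alpha/\dot z$ is constant up to a negligible term. Thus $\tilde x=x-\lambda x_*$ satisfies $\Pi\tilde x\approx0$ there, for some $|\lambda|\le\Lambda$. By (7), $\dot{\tilde x}+\tilde x\approx0$ on $[\tau-T/2,2\tau]$. Since $T\ge a/9$, it follows that $\tilde x\approx0$ on $[\tau,2\tau]$. ∎

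### 3.4. Existence and Stability of the Limit Cycle

*Proof of Theorem 2.* Choose $\rho=e^{-c_1a}$, with $c_1>0$ so small that the negligible terms above are at most $\rho^2$. If $C$ is large and $a\ge C\ln(2n)$, this is possible, and each of the finitely many bounds $\Lambda$ below is at most $\rho^{-1/2}/4$.

Let $\varphi^\mu\in C([-\tau,0],\mathbb R^n)$ be the segment of $\bar w^\mu$ on $[\tau,2\tau]$. Let $d^\mu=x_*(2\tau)$, so that $\|d^\mu\|\ge1$. Define the closed convex sets
$$D_\mu=\big\{\varphi:\ \|\varphi-\varphi^\mu\|\le\rho,\ \ \langle\varphi(0)-\varphi^\mu(0),d^\mu\rangle=0\big\}.$$

*Following one step.* Start a solution $w$ of (1) at $t_0=2\tau-T$ from $\varphi\in D_{\mu-1}$. The difference $x=w-\bar w^\mu$ satisfies (7) with
$$\|e(t)\|\le\Lambda\big(\rho^2+\rho^2\|x_t\|+\|x_t\|^2\big).$$
By (6), $\|x_{t_0}\|\le\|\varphi-\varphi^{\mu-1}\|+\rho^2$. Lemma 2 and a continuity argument give
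$$\sup_{[t_0,2\tau]}\|w-\bar w^\mu\|\le\Lambda\big(\|\varphi-\varphi^{\mu-1}\|+\rho^2\big)\le\Lambda\rho. \tag{10}$$
Equation (1) then shows that $\dot w=x_*+O(\Lambda\rho)$ on $[\tau,2\tau]$. Also $\|\dot w\|,\|\ddot w\|\le\Lambda$ for $t>t_0+\tau$. Hence $\langle w(t)-\varphi^\mu(0),d^\mu\rangle$ has a locally unique transversal zero $t_1$, and $|t_1-2\tau|$ obeys a bound of the form (10). Set $\mathcal P_\mu\varphi=w_{t_1}$.

*Contraction.* The semiflow is $C^1$ in time and initial function once more than one delay has elapsed (Diekmann et al., 1995). So $\mathcal P_\mu$ is $C^1$. Let $v$ solve the variational equation along $w$, with initial segment $\chi$ of norm one. Then
$$D\mathcal P_\mu(\varphi)\chi=v_{t_1}-\frac{\langle v(t_1),d^\mu\rangle}{\langle\dot w(t_1),d^\mu\rangle}\,\dot w_{t_1}. \tag{11}$$
By (5) and (10), $v$ solves (7) with $\|e(t)\|\le\Lambda\rho\|v_t\|$. The first part of Lemma 2 shows that $\|v\|\le\Lambda$. It also shows that $v$ is within $\Lambda\rho$ of the solution of (7) with $e=0$ and the same initial segment. The second part then gives
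$$v_{t_1}=\lambda\,(x_*)_{2\tau}+O(\Lambda\rho),\qquad \dot w_{t_1}=(x_*)_{2\tau}+O(\Lambda\rho),\qquad|\lambda|\le\Lambda .$$
The leading terms in (11) cancel, so $\|D\mathcal P_\mu\|\le\Lambda\rho\le1/2$. By (10), $\|\mathcal P_\mu\varphi^{\mu-1}-\varphi^\mu\|\le\Lambda\rho^2\le\rho/2$. Thus $\mathcal P_\mu$ is a contraction from $D_{\mu-1}$ into $D_\mu$.

The composition of these maps around a cycle has a unique fixed point, which gives a periodic solution. The derivative of the return map has norm less than $1$. So all nontrivial Floquet multipliers lie inside the unit circle, and the orbit is exponentially stable. This proves Definition 1(b).

*The patterns.* Let $t_*\in(-2,0)$ be the zero of $z$, and let $t_\mu$ be the corresponding time in step $\mu$. In this step the neurons outside $S_\mu$ are saturated. Those in $S_\mu$ are within $\Lambda\rho$ of $z\delta^\mu$, and $|z(t)|\ge a^{-4}|t-t_*|$. Each step lasts $T+O(\Lambda\rho)$. Together with Lemma 1(b), and $z\ge\beta/4$ for $t\ge0$, this proves Definition 1(a).

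*Recall from a stored pattern.* Start at time $t_-$ from the constant function $\beta\xi^\mu$, and compare with (4) without its last term. The two values at $t_-$ differ negligibly. The past enters (1) only through $\tanh w$, and both histories have $\tanh w\approx\xi^\mu$. Their difference can therefore be absorbed into $e$. The argument for (10), with $t_0=t_-$, shows that the solution enters $D_\mu$. It then converges to the periodic orbit, which proves Definition 1(c). ∎

**Example 1.** Suppose that exactly one neuron switches in each step of an admissible cycle, and no neuron switches twice in a row. Then $R_\mu=0$, so the cycle is retrieved for every delay. This includes the three-neuron cycle simulated by Zhang et al. (2013a, Figure 1), in the range (2).

**Example 2.** The learning rule can synchronize clusters by itself. Take distinct odd primes $r_1,\dots,r_k$. Let cluster $j$ consist of $2r_j$ consecutive shifts of the periodic row with $2r_j$ plus signs followed by $2r_j$ minus signs. The resulting cycle has length $4r_1\cdots r_k$. It is advanced by a block diagonal signed permutation matrix $\mathbf A$, so $\mathbf J=\mathbf A\mathbf J^0$.

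In each step one neuron per cluster switches, say $\delta=\sum_j\delta_j$. Each $\delta_j$ is a cyclic vector of its block. The eigenvalues of that block are the roots of $\zeta^{2r_j}=-1$, and different blocks share only $\pm\mathbf i$.

Let $E=\ker(\mathbf A^2+I)$, let $\phi_j\ne0$ be the projection of $\delta_j$ onto $E$, and let $\phi=\sum_j\phi_j$. The column space is $E^\perp\oplus\operatorname{span}\{\phi,\mathbf A\phi\}$. The space $E'=\operatorname{span}\{\phi_j\}$ is orthogonal to $\mathbf AE'$. Hence $I-\mathbf J^0$ maps $\mathbb R^{S}$ into $E'$ with kernel $\mathbb R\delta$. This gives $\|R\mathbf J^0R\|<1$ and
$$\Pi\mathbf J\Pi=\Pi\mathbf A\Pi-\Pi(I-\mathbf J^0)\mathbf A(I-\mathbf J^0)\Pi=0 .$$
So (A) holds. For instance, the primes $3$ and $5$ give a stable cycle of $60$ patterns on $16$ neurons, none of them hidden.

## 4. Construction of Synchronizing Extensions

We extend an arbitrary family $\Sigma$ in three stages.

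### 4.1. Bounded Connectivity

**Lemma 3.** *The family $\Sigma$ has an admissible $1$-extension $X$ with $n_1\le2N+2\cdot10^6(N+s)$ rows and $\|\mathbf J_X\|^2\le3$, in which at least half of the rows are constant and equal to $+1$.*

*Proof.* For a probability measure $\nu$ on $\mathcal L$, put $G_\nu=\sum_\eta\nu(\eta)\,\eta^T\eta$. Determinants and inverses are taken on $\mathcal U$, and $\preceq$ is the positive semidefinite order.

Let $\nu_0$ maximize $\det G_\nu$. Differentiating $\ln\det G_\nu$ toward a point mass gives $\eta G_{\nu_0}^{-1}\eta^T\le s$ for all $\eta\in\mathcal L$. Let $\nu_1$ be the empirical measure of the rows of $\Sigma$, and define
$$G=\sum_{j\ge0}2^{-j-2}\,(\mathbf P^j)^T(G_{\nu_0}+G_{\nu_1})\mathbf P^j .$$
Then $G=G_\nu$ for a probability measure $\nu$ on $\mathcal L$, and
$$\mathbf P^TG\mathbf P\preceq2G,\qquad \Sigma^T\Sigma\preceq4NG,\qquad \eta G^{-1}\eta^T\le4s\quad(\eta\in\mathcal L). \tag{12}$$

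Put $n_0=10^6(N+s)$. For large $k$, approximating $\nu$ gives a matrix $Y_0$ with $2^kn_0$ rows from $\mathcal L$ such that
$$0.99\,G\preceq Y_0^TY_0/(2^kn_0)\preceq1.01\,G .$$
We construct $Y_1,\dots,Y_k$, each with at most half the rows of its predecessor, such that
$$0.9\,G\preceq Y_j^TY_j/(2^{k-j}n_0)\preceq1.1\,G. \tag{13}$$
Given $Y_j$, (12) and (13) show that each of its rows satisfies
$$\eta(Y_j^TY_j)^{-1}\eta^T\le\alpha_j:=5\cdot10^{-6}\,2^{j-k}.$$
By the theorem in the Appendix, the rows split into two parts, each with Gram matrix between $\frac12(1\pm5\sqrt{\alpha_j})Y_j^TY_j$. Let $Y_{j+1}$ be the smaller part. Since $\sum_{j<k}5\sqrt{\alpha_j}<0.03$, the accumulated error preserves (13).

Let $X_0$ consist of the rows of $\Sigma$ and $Y_k$. Then $0.9\,n_0G\preceq X_0^TX_0\preceq1.2\,n_0G$, and (12) gives
$$\mathbf P^TX_0^TX_0\mathbf P\preceq3X_0^TX_0 .$$
Obtain $X$ by adding as many constant rows as $X_0$ has rows. This preserves the last inequality. Thus $\|X\mathbf Pv\|^2\le3\|Xv\|^2$ for all $v$. The map $Xv\mapsto X\mathbf Pv$ is therefore well defined, and has norm at most $\sqrt3$. ∎

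### 4.2. Coupling the Switching Neurons

Let $W$ be the column space of $X$. For $x\in W$, let $\ell(x)$ be the common value of $x$ on the constant neurons. Then $\ell=1$ on the patterns $x^\mu$ of $X$, and
$$\ell(\mathbf J_Xx)=\ell(x),\qquad n_1\ell(x)^2\le2\|x\|^2. \tag{14}$$
With $\mathbf 1\in\mathbb R^{n_1}$ the vector of ones, define linear maps from $W$ to $\mathbb R^{5n_1}$ by
$$E_0x=\big(x,\ x,\ -x,\ \ell(x)\mathbf 1,\ \ell(x)\mathbf 1\big),\qquad E_1x=\big(x,\ \ell(x)\mathbf 1,\ \ell(x)\mathbf 1,\ x,\ -x\big).$$
Let $\Gamma$ be the $2$-extension of $X$ with transitions $E_0x^\mu\to E_1x^\mu\to E_0x^{\mu+1}$. Its column space is $V=E_0W+E_1W$.

**Lemma 4.** *The family $\Gamma$ is admissible, and $\|\mathbf J_\Gamma\|\le3$. In each step some neuron switches. If $\delta$ and $\Pi$ belong to any step of $\Gamma$, then*
$$\|\Pi v\|^2\le\tfrac{23}{24}\|v\|^2\qquad\text{for all }v\in V\text{ with }v\perp\delta. \tag{15}$$

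*Proof.* For $v=E_0x+E_1y$ with $x,y\in W$, direct computation gives
$$\|v\|^2=\|x+y\|^2+2\|x\|^2+2\|y\|^2+2n_1\big(\ell(x)^2+\ell(y)^2\big). \tag{16}$$
So $v$ determines $x$ and $y$. The map $v\mapsto E_1x+E_0\mathbf J_Xy$ sends each pattern to its successor. By (14) and (16), the squared norm of the image is at most
$$4\|x\|^2+12\|y\|^2+2n_1\big(\ell(x)^2+\ell(y)^2\big)\le6\|v\|^2 .$$

Each step connects $E_0\xi$ and $E_1\xi'$, in one direction or the other, for patterns $\xi,\xi'$ of $X$. These vectors differ, since $(\xi,-\xi)\ne(\mathbf 1,\mathbf 1)$.

Given $v\perp\delta$, add a multiple of $\delta=\pm\frac12(E_0\xi-E_1\xi')$ to obtain $v'=E_0x+E_1y$ with $\ell(y)=0$. Then $\|v\|\le\|v'\|$ and $(I-\Pi)v=(I-\Pi)v'$.

For each $i$, exactly one of the $i$-th neurons in blocks 2 and 3 does not switch, and its entry in $v'$ is $\xi_ix_i$. Likewise, exactly one of the $i$-th neurons in blocks 4 and 5 does not switch, and its entry is $\ell(x)+\xi_i'y_i$. With $\tilde y=y+\ell(x)\xi'$, we get
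$$\|(I-\Pi)v\|^2\ge\|x\|^2+\|\tilde y\|^2 .$$
By (14), $\|y\|^2\le2\|\tilde y\|^2+4\|x\|^2$. So (14) and (16) give
$$\|v\|^2\le\|v'\|^2\le8\|x\|^2+4\|y\|^2\le24\|x\|^2+8\|\tilde y\|^2\le24\|(I-\Pi)v\|^2 .$$
This is (15). ∎

### 4.3. Separating Successive Steps

Take $m=192$ copies of the neurons of $\Gamma$, called *layers*, and update them one at a time. That is, for each pattern $\gamma$ of $\Gamma$ with successor $\gamma'$, list the patterns
$$(\underbrace{\gamma',\dots,\gamma'}_{j},\underbrace{\gamma,\dots,\gamma}_{m-j}),\qquad j=0,\dots,m-1,$$
and then continue with $\gamma'$ in place of $\gamma$. Call the resulting family $\Xi$.

**Lemma 5.** *The family $\Xi$ is admissible, satisfies $\|\mathbf J\|\le3$, and is $48$-synchronizing for every delay.*

*Proof.* The map
$$\mathcal T(y_1,\dots,y_m)=(\mathbf J_\Gamma y_m,\ y_1,\dots,y_{m-1})$$
sends each pattern to its successor. So $\Xi$ is admissible, $\mathbf J=\mathcal T\mathbf J^0$, and $\|\mathbf J\|\le3$. The switching sets are nonempty. Successive ones lie in different layers and hence are disjoint.

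Let $V_0\subseteq V$ be spanned by all differences $\gamma'-\gamma$, and let $V_1$ be its orthogonal complement in $V$. Denote the orthogonal projections onto these spaces by $Q_0$ and $Q_1$. The column space of $\Xi$ is spanned by the vectors $(\gamma,\dots,\gamma)$ and by the differences $\gamma'-\gamma$ placed in single layers. It is therefore the orthogonal sum
$$V_0^{\,m}\oplus\{(y,\dots,y):y\in V_1\}.$$
Thus the diagonal blocks of $\mathbf J^0$ equal $Q_0+Q_1/m$, and its off-diagonal blocks equal $Q_1/m$. It follows that the diagonal blocks of $\mathbf J$ are $\mathbf J_\Gamma Q_1/m$ in the first layer and $Q_1/m$ in the others.

A step of $\Xi$ is a step of $\Gamma$ within one layer. Let $u$ be in the range of the corresponding $R$, regarded as a vector in that layer, and put $v=Q_0u$. Since $\delta\in V_0$, we have $v\perp\delta$. By (15),
$$\|v\|^2=\langle u,\Pi v\rangle\le\sqrt{23/24}\,\|u\|\,\|v\| .$$
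Hence $0\le\langle u,Q_0u\rangle=\|v\|^2\le\frac{23}{24}\|u\|^2$, and
$$\|R\mathbf J^0R\|+\|R\mathbf JR\|\le\frac{23}{24}+\frac1m+\frac3m=\frac{47}{48}.$$
This is condition (A). ∎

## 5. Network Size and Storage Capacity

*Proof of Theorem 1.* (a) The first block of the last layer of $\Xi$ contains the rows of $\Sigma$, with every pattern repeated $2m=384$ times. So $\Xi$ is a $384$-extension of $\Sigma$. It has $n=5mn_1\le2\cdot10^9(N+s)$ neurons. Apply Lemma 5 and Theorem 2.

(b) The row space of an admissible $L$-extension is invariant under its transition matrix, and hence under the $L$-th power of that matrix. It therefore contains every vector of $\mathcal L$, with each entry repeated $L$ times. These vectors span a space of dimension $s$, so there are at least $s$ rows. There are also at least $N$ rows. ∎

**Remark 2.** Much smaller networks suffice in important cases. Let $\tau=0$, and let $\Sigma$ be a single admissible cycle with $\|\mathbf J\|\le1$, such as a collection of isolated rings. Then $10(N+1)$ neurons are enough.

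To see this, let $X$ be $\Sigma$ with one constant row added, and take $m=2$. The map $\mathbf J_X$ is a contraction of finite order on $W$, hence an isometry. So the mean pattern $\bar x$ has the same inner product with every $x^\mu$. For $i=0,1$,
$$\langle E_0\bar x+E_1\bar x,\ E_ix^\mu\rangle=4\langle\bar x,x^\mu\rangle+2n_1 .$$
Thus the mean pattern of $\Gamma$ is orthogonal to $V_0$. It spans $V_1$, and so $\mathbf J_\Gamma Q_1=Q_1$. Both diagonal blocks of $\mathbf J^0+\mathbf J$ therefore equal $Q_0+Q_1$, the projection onto $V$. The proof of Lemma 4, with $\ell(x)^2\le\|x\|^2$ in place of the inequality in (14), gives (15) with another constant less than $1$. The argument of Lemma 5 now gives (B) for some $K$.

For example, the separable $7\times8$ cycle of Zhang et al. (2013a, Example 10) is never retrieved on its own, by Remark 1. It has an extension on $80$ neurons that is retrieved.

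**Corollary 1.** *There is an absolute $c>0$ with the following property. For all large $n$, some pseudoinverse network with at most $n$ neurons has, for parameters as in Theorem 1, at least $2^{cn}$ exponentially stable limit cycles, each visiting at least $\exp(c\sqrt{n\ln n})$ distinct patterns. Among cycles of admissible families, both exponents are optimal up to the value of $c$.*

*Proof.* Take one ring of $r$ neurons for each prime $r\le x$. By the prime number theorem, $N=\sum r\sim x^2/(2\ln x)$. Let $\Sigma$ contain all patterns that are nonconstant on every ring, and let the successor of a pattern be its simultaneous rotation. This family is admissible, so $s\le N$.

There are $\prod(2^r-2)=2^{(1-o(1))N}$ patterns. Every cycle has length $\prod r=\exp((1+o(1))\sqrt{N\ln N})$. Choose $x$ maximal with $2C_*N\le n$, and apply Theorem 1.

Conversely, distinct cycles of an admissible family have no pattern in common, so there are at most $2^n$ of them. The number of distinct patterns in a cycle is the order of $\mathbf J$ on the lattice that these patterns generate. An element of finite order in $GL(n,\mathbb Z)$ has order at most $\exp((1+o(1))\sqrt{n\ln n})$ (Levitt and Nicolas, 1998). ∎

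## 6. Discussion and Conclusion

With hidden neurons, the pseudoinverse rule can store any finite collection of binary rhythms as attractors of the continuous-time network. Up to a constant factor, stable retrieval costs no more neurons than solving the linear transition conditions. The synchronization of clusters asked for by Zhang et al. (2013a) needs neither an external pacemaker nor a change in the rule.

The synchronizing couplings come from linear dependences among the rows. If the rows are independent, then $\mathbf J^0=I$, and this matrix does nothing to align neurons that switch together. Suitable redundant rows make $\mathbf J^0$ contract all misalignments, and the slow passage near the saddle-node gives this contraction time to act. In the context of CPGs, this suggests a function for interneurons whose activity is linearly predictable from that of other neurons.

The results have limits. The constant $C_*$ is very large, and we have not tried to optimize it. The range (2) corresponds to an interval of $C_0$ of width of order $a^{-3}$, which is $(\ln n)^{-3}$ at the smallest permitted gain. Theorem 2 is a sufficient condition and does not classify all cycles that can be retrieved without hidden neurons. Finally, the basins are shown to contain neighborhoods of the stored patterns, including their hidden parts. Correction of a positive fraction of flipped neurons, as obtained in discrete time by Kumar et al. (2026), remains open in this setting.

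## Appendix. A Partition Theorem

We use the following case of Corollary 1.5 of Marcus et al. (2015).

*If $u_1,\dots,u_M\in\mathbb R^d$ satisfy $\sum_iu_iu_i^T=I$ and $\|u_i\|^2\le\alpha$, then the indices can be partitioned into two sets $I_1,I_2$ with*
$$\Big\|\sum_{i\in I_j}u_iu_i^T\Big\|\le\Big(\frac1{\sqrt2}+\sqrt\alpha\Big)^2\qquad(j=1,2).$$

For $\alpha\le1$ the right side is at most $\frac12(1+5\sqrt\alpha)$. The two sums add up to $I$, so each is also at least $\frac12(1-5\sqrt\alpha)I$. In Lemma 3 this is applied on $\mathcal U$ to the vectors $(Y_j^TY_j)^{-1/2}\eta^T$.

## References

Ashwin, P., Postlethwaite, C. (2021). Excitable networks for finite state computation with continuous time recurrent neural networks. *Biological Cybernetics* 115, 519–538.

Betteti, S., Martin, M., Pedersen, M. G., Zampieri, S., Baggio, G. (2026). Memory flows: geometry and dynamics of sequential retrieval in input-driven Hopfield networks. arXiv:2611.09995.

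Chossat, P., Krupa, M. (2016). Heteroclinic cycles in Hopfield networks. *Journal of Nonlinear Science* 26, 315–344.

Diekmann, O., van Gils, S. A., Verduyn Lunel, S. M., Walther, H.-O. (1995). *Delay Equations*. Springer.

Friedland, O., Youssef, P. (2019). Approximating matrices and convex bodies. *International Mathematics Research Notices* 2019, 2519–2537.

Gencic, T., Lappe, M., Dangelmayr, G., Güttinger, W. (1990). Storing cycles in analog neural networks. In *Parallel Processing in Neural Systems and Computers*, 445–450. North-Holland.

Hopfield, J. J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. *Proceedings of the National Academy of Sciences* 81, 3088–3092.

Kiefer, J., Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12, 363–366.

Kumar, A., Khina, A., Mallmann-Trenn, F., Natale, E. (2026). Beyond fixed points: superpolynomial capacity of asymmetric Hopfield networks. arXiv:2605.24611.

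Kuznetsov, Yu. A. (2004). *Elements of Applied Bifurcation Theory*, 3rd ed. Springer.

Levitt, G., Nicolas, J.-L. (1998). On the maximum order of torsion elements in $GL(n,\mathbb Z)$ and $\mathrm{Aut}(F_n)$. *Journal of Algebra* 208, 630–642.

Marcus, A. W., Spielman, D. A., Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics* 182, 327–350.

Nitzan, S., Olevskii, A., Ulanovskii, A. (2016). Exponential frames on unbounded sets. *Proceedings of the American Mathematical Society* 144, 109–118.

Personnaz, L., Guyon, I., Dreyfus, G. (1986). Collective computational properties of neural networks: new learning mechanisms. *Physical Review A* 34, 4217–4228.

Šíma, J., Orponen, P. (2003). Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation* 15, 693–733.

Sparsø, J., Furber, S., eds. (2001). *Principles of Asynchronous Circuit Design*. Kluwer.

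Zhang, C., Dangelmayr, G., Oprea, I. (2013a). Storing cycles in Hopfield-type networks with pseudoinverse learning rule: admissibility and network topology. *Neural Networks* 46, 283–298. arXiv:1211.4520.

Zhang, C., Dangelmayr, G., Oprea, I. (2013b). Storing cycles in Hopfield-type networks with pseudoinverse learning rule: retrievability and bifurcation analysis. arXiv:1308.5201.
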